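# Correlated variables in regression: finding a well-posed clustering whenever one exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariables of a high-dimensional linear model are nearly collinear, one may try to restore identifiability by clustering them. We show that a suitable clustering can be found whenever one exists. Call a partition admissible if its clusters have at most $m$ variables and the covariance matrix, whitened within clusters, has smallest eigenvalue at least $1/\kappa$. The dependence inside clusters may be arbitrarily strong, and no separation between clusters is assumed. From $\mathrm{poly}(m,\kappa)\log p$ observations, a polynomial-time agglomerative algorithm returns a partition which is finer than every admissible partition and whose smallest whitened eigenvalue is at least $(2\kappa)^{-O(\log^2 2m)}$. This partition therefore satisfies the group compatibility condition, with a constant free of the dimension, the sparsity and the condition number. No partition finer than all admissible ones can guarantee more than $\kappa^{-\log_2 2m}$. We also give an estimator and a screening rule whose error bounds are polynomial in $m$ and $\kappa$.

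## 1 Introduction

Consider the linear model
$$\mathbf Y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I),\tag{1}$$
where the rows of the $n\times p$ matrix $\mathbf X$ are i.i.d. $\mathcal N_p(0,\Sigma)$ and independent of $\varepsilon$. The matrix $\Sigma$ is positive definite and unknown, and $p\ge3$ may be much larger than $n$. We wish to predict well and to find a small set containing $S_0=\{j:\beta^0_j\ne0\}$. The Lasso does both under a compatibility condition on the design (van de Geer and Bühlmann, 2009). A single near linear dependence among a few variables can destroy that condition.

Bühlmann, Rütimann, van de Geer and Zhang (2013), henceforth BRGZ, proposed to enclose such dependences in clusters and to apply the group Lasso after whitening each cluster. The clusters must be large enough for a group compatibility condition to hold, and otherwise as small as possible. BRGZ compute the finest partition whose pairwise canonical correlations lie below a threshold. They prove group compatibility when these correlations are of order $1/s$, where $s$ is the number of active clusters.

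Pairwise canonical correlation is only a proxy for well-posedness, and the underlying question remains. *Suppose that some partition into small clusters makes the problem well posed. Can one find such a partition efficiently when $n\ll p$?*

There are three difficulties. A dependence among $m$ variables may show only weakly in their subsets, and exhaustive search costs $p^m$. Harmless correlations between clusters may exceed all correlations within them. Finally, there may be many incomparable good partitions, so there is no true clustering to estimate.

Our main result, Theorem 2.1, answers the question affirmatively. The partition it produces is at least as fine as all good partitions simultaneously, and it is itself well posed.

### 1.1 Relation to earlier work and what is new

Analyses of the group Lasso which allow arbitrary dependence within groups take the groups as given (Bühlmann and van de Geer, 2011; Bajwa et al., 2015). Recovery results for variable clustering assume a separated true partition (BRGZ; Bunea et al., 2020). Kelner et al. (2023) observed that canonical correlation clustering can fail when one dependence among three variables is combined with mild correlations elsewhere.

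Polynomial-time regression for ill-conditioned designs is available in several other settings. Kelner et al. (2021) use a known conditional independence graph of small treewidth. Kelner et al. (2023, 2024) allow a few outlying eigenvalues, possibly after rescaling the variables. Chandrasekaran et al. (2025) allow any design but require a random support. In our setting the support is arbitrary, no graph is known, and a fraction $1-1/m$ of the eigenvalues may be arbitrarily small. Jambulapati et al. (2023) find near-optimal preconditioners from an explicit dictionary of matrices, whereas here there are about $p^m$ candidate blocks.

The new ingredients are a convex relaxation of the set of good partitions which can be learned from a number of observations logarithmic in $p$ (Proposition 2.1), and an inequality which turns pairwise separability in this relaxation into well-posedness of a whole partition (Lemma 6.5).

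Several tools come from elsewhere. The matrix $A\circ A^{-1}$ is the relative gain array of control theory (Johnson and Shapiro, 1986). Masked covariance estimators are studied by Levina and Vershynin (2012). Gradually removing a ridge term is a standard homotopy, used for example by Jambulapati et al. (2023). Lemma 6.5 adapts the halving argument of Wigderson and Yehudayoff (2016) from binary to $[0,1]$-valued functions.

## 2 Clustering the covariables

Write $\hat\Sigma=\mathbf X^T\mathbf X/n$ and $\|v\|_A=(v^TAv)^{1/2}$. The symbol $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite order. The vector $v_G$ agrees with $v$ on $G$ and is zero elsewhere. For a partition $\mathcal G$ of $\{1,\dots,p\}$, put
$$J_{\mathcal G}=\sum_{G\in\mathcal G}1_G1_G^T,\qquad A_{\mathcal G}=A\circ J_{\mathcal G}.$$
Thus $A_{\mathcal G}$ is the block diagonal part of $A$. For positive definite $A$, put $R(A)=A\circ A^{-1}$. "Finer" includes "equal", and $c_0$ is a sufficiently large absolute constant.

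### 2.1 Well-posed partitions

Define
$$\kappa(\mathcal G)=\min\{c:\ \Sigma_{\mathcal G}\preceq c\,\Sigma\}.\tag{2}$$
Its reciprocal is the smallest eigenvalue of the covariance matrix after each cluster has been whitened. If $\|\hat\beta-\beta^0\|_\Sigma\le r$, then the contribution of each cluster to the regression function is estimated to within $\kappa(\mathcal G)^{1/2}r$.

Fix an integer $m\le p$ and a number $\kappa\ge1$. Both are inputs to the algorithms.

**Definition 2.1.** A partition $\mathcal G$ is *admissible* if its clusters have at most $m$ elements and $\kappa(\mathcal G)\le\kappa$.

Independent blocks have $\kappa(\mathcal G)=1$. If the variables in cluster $r$ are independently perturbed copies of a latent variable $U^{(r)}$, as in BRGZ, then $\kappa(\mathcal G)\le1/\lambda_{\min}(\mathrm{Corr}(U))$.

**Example.** The following makes the observation of Kelner et al. (2023) explicit. Take a stationary AR(1) sequence of $p-3$ variables with parameter $0.6$. Add an independent triple with pairwise correlations $-(1-\epsilon)/2$, where $\epsilon>0$ is small. The triple and $p-3$ singletons form an admissible partition with $m=3$ and $\kappa=4$.

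Canonical correlation clustering fails at every threshold, even with $\Sigma$ known. A threshold below $0.6$ gives a cluster of size $p-3$. Any other threshold gives only singletons, for which $\kappa(\mathcal G)\ge1/\epsilon$.

### 2.2 Fractional clusterings

The condition $\Sigma\circ J_{\mathcal G}\preceq\kappa\Sigma$ is linear in $J_{\mathcal G}$, so we relax $J_{\mathcal G}$ to a nonnegative correlation matrix $M$. We must also allow for the error $\hat\Sigma-\Sigma$. This error is small on each pair of whitened clusters, but the clusters are unknown. We break the circularity by adding a ridge term $\theta I$. For large $\theta$ no whitening is needed, and a solution at level $\theta$ supplies the norm needed at level $\theta/2$.

Set
$$h=2^{11}\kappa^5m^2,\qquad B_0=(2mh)^2,\qquad\delta=(2mh)^{-4}.\tag{3}$$
Given $\theta\ge0$ and a positive definite matrix $H$, let
$$S=\hat\Sigma+\theta I,\qquad\Gamma=2mh\,S\circ H^{-1}.\tag{4}$$
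For symmetric $E$, define
$$\|E\|_{H,\Gamma}=\max\Big\{\sum_{i,j}E_{ij}Z_{ij}Z'_{ji}:\ \|H^{1/2}Z\Gamma^{1/2}\|_F\le1,\ \|H^{1/2}Z'\Gamma^{1/2}\|_F\le1\Big\}.\tag{5}$$
This is the spectral norm of a $p^2\times p^2$ matrix which depends linearly on $E$. Let $\mathcal M(\theta,H)$ be the set of symmetric $M$ satisfying the following semidefinite constraints.

- **(M1)** $M\succeq0$, $M_{jj}=1$ and $M_{jk}\ge0$ for all $j,k$.
- **(M2)** $M\preceq2mh\,H^{-1}$.
- **(M3)** $S\circ M\preceq2\kappa(S+E)$ for some symmetric $E$ with $\|E\|_{H,\Gamma}\le(2mh)^{-3}$.

**Algorithm 1 (learning the relaxation).**

1. Start with $\theta=2\operatorname{tr}\hat\Sigma$ and $H=I$.
2. Compute $S$ and $\Gamma$ from (4), and choose any $M\in\mathcal M(\theta,H)$.
3. Replace $H$ by $R(S\circ M\circ M)$. Replace $\theta$ by $0$ if $\lambda_{\min}(\Gamma)\ge2B_0\theta$, and by $\theta/2$ otherwise.
4. If $\theta>0$, return to step 2. Otherwise output $\hat{\mathcal M}=\mathcal M(0,H)$ and $\hat\Gamma=2mh\,\hat\Sigma\circ H^{-1}$.

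**Proposition 2.1.** *Suppose that an admissible partition exists, that $t>0$, and that*
$$n\ge c_0\,\kappa^{40}m^{24}(m\log p+t).\tag{6}$$
*With probability at least $1-2e^{-t}$, Algorithm 1 stops after $O(\log(p\kappa\operatorname{cond}\Sigma))$ rounds, and for every admissible $\mathcal G$:*

1. *$J_{\mathcal G}\in\hat{\mathcal M}$;*
2. *$\Sigma_{\mathcal G}\circ M\preceq4\kappa\,\Sigma_{\mathcal G}$ for all $M\in\hat{\mathcal M}$;*
3. *$\Sigma_{\mathcal G}\preceq\hat\Gamma\preceq B_0\Sigma_{\mathcal G}$.*

The proof is in Section 6.2.

### 2.3 Bottom-up merging

We merge two clusters only when no fractional clustering separates them. For a partition $\mathcal C$, let $\hat{\mathcal M}(\mathcal C)$ consist of the $M\in\hat{\mathcal M}$ which are constant on $C\times C'$ for all $C,C'\in\mathcal C$. Denote the constant value by $M(C,C')$. In particular $M(C,C)=1$.

**Algorithm 2 (agglomerative clustering).**

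1. Start with the partition $\mathcal C$ into singletons.
2. For each pair $C\ne C'$ in $\mathcal C$, find $M\in\hat{\mathcal M}(\mathcal C)$ which minimizes $M(C,C')$ up to an additive error $1/8$.
3. If a value found exceeds $1/8$, merge one such pair and return to step 2. Otherwise output $\hat{\mathcal G}=\mathcal C$.

**Theorem 2.1.** *Suppose that an admissible partition exists and that (6) holds. With probability at least $1-2e^{-t}$:*

1. *$\hat{\mathcal G}$ is finer than every admissible partition. In particular its clusters have at most $m$ elements.*
2. *$\hat{\mathcal G}$ is well posed:*
$$\kappa(\hat{\mathcal G})\le\kappa^*:=(18\kappa)^{10(\log_22m)^2}.\tag{7}$$
3. *Algorithms 1 and 2 need a number of arithmetic operations which is polynomial in $n$, $p$, $\log\kappa$ and $\log\operatorname{cond}\Sigma$. The polynomial does not depend on $m$.*

The proof is in Section 6.3. It uses only that $\hat\Sigma$ approximates $\Sigma$ on vectors with at most $2m$ nonzero entries. Taking $\hat\Sigma=\Sigma$ gives a deterministic statement about positive definite matrices.

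The theorem includes exact recovery of tight clusters. Suppose that $\mathcal G$ is admissible and that each split of one of its clusters into two parts has squared canonical correlation above $1-1/\kappa^*$. Then $\hat{\mathcal G}=\mathcal G$. Indeed, (7) gives $\|v_C\|_\Sigma^2\le\kappa^*\|v\|_\Sigma^2$ for all $v$ and all $C\in\hat{\mathcal G}$, which rules out such a split.

Some loss from $\kappa$ to $\kappa^*$ is unavoidable, regardless of computation and sample size.

**Proposition 2.2.** *For each $\kappa\ge1$ and each power of two $m$, there is a $\Sigma$ which has admissible partitions, and for which every partition $\mathcal C$ finer than all of them satisfies $\kappa(\mathcal C)\ge\kappa^{\log_22m}$.*

The construction is in Section 6.4.

## 3 Supervised estimation and screening

For a partition $\mathcal G$, let $A(\mathcal G)$ be the union of its clusters which meet $S_0$. This is the ideal outcome of cluster-wise screening with $\mathcal G$. For admissible $\mathcal G$ we have $|A(\mathcal G)|\le m|S_0|$.

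### 3.1 Cluster group Lasso

The first option is the estimator of BRGZ, applied to the new partition:
$$\hat\beta_{\rm CGL}\in\arg\min_\beta\ \|\mathbf Y-\mathbf X\beta\|_2^2/n+\lambda\sum_{C\in\hat{\mathcal G}}\sqrt{|C|}\,\|\mathbf X\beta_C\|_2/\sqrt n.$$

### 3.2 Estimation without choosing a partition

The factor $\kappa^*$ can be avoided by working with a matrix $\Gamma$ such that, for an admissible $\mathcal G$,
$$\Sigma_{\mathcal G}\preceq\Gamma\preceq B\,\Sigma_{\mathcal G}.\tag{8}$$
We consider two choices.

- **(A)** In general, take $\Gamma=\hat\Gamma$ and $B=B_0$.
- **(B)** Suppose that also $\Sigma\preceq L\Sigma_{\mathcal G}$, where $L$ is known and $850\kappa^3L^3\le B_0$. Choose $(M,E)$ satisfying the constraints which define $\hat{\mathcal M}$, together with $\hat\Sigma\circ M\succeq(\hat\Sigma+E)/(2L)$. Take $\Gamma=50\kappa L^2\,\hat\Sigma\circ M\circ M$ and $B=850\kappa^3L^3$.

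Put $Q=R(\Gamma)$. With $\|\cdot\|_*$ denoting the nuclear norm, define
$$\Omega(v)=\min\{\|Q^{1/2}Z\Gamma^{1/2}\|_*:\ Z_{jj}=v_j\text{ for all }j\}.\tag{9}$$
This norm stands in for the unknown group penalty. A different nuclear norm penalty for correlated designs is the trace Lasso of Grave et al. (2011).

Given $\sigma>0$ and a bound $d\ge\max(1,|A(\mathcal G)|)$, set
$$\lambda_0=\sigma\,\frac{\sqrt m+\sqrt{2(t+\log p)}}{\sqrt n},\qquad\rho_*=720B^{7/2}\kappa d\lambda_0,\qquad r=120B^2\sqrt{\kappa d}\,\lambda_0.\tag{10}$$
Since $\Omega$ does not decompose over clusters, we alternate between fitting and a convex analogue of hard thresholding.

**Algorithm 3 (estimation).**

1. Start with $b=0$ and $\rho=\rho_*+B\sqrt{2\kappa d/n}\,\|\mathbf Y\|_2$.
2. Let $\tilde\beta$ minimize $\|\mathbf Y-\mathbf X\beta\|_2$ subject to $\Omega(\beta-b)\le\rho$. If $\rho<\rho_*$, output $\hat\beta=\tilde\beta$ and stop.
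3. Let $f$ minimize $\|(1-f)\circ\tilde\beta\|_\Gamma$ subject to $\|f\|_Q^2\le Bd$. Set $b=f\circ\tilde\beta$, halve $\rho$, and return to step 2.

Each step is a convex program of polynomial size. The number of rounds is logarithmic in the initial ratio $\rho/\rho_*$. The selected variables are
$$\hat S=\Big\{j:\ \min\{\|f\circ\hat\beta\|_\Gamma:\ f_j=1,\ \|f\|_Q^2\le Bm\}>\sqrt{B\kappa}\;r\Big\}.\tag{11}$$

## 4 Theoretical results for estimation and screening

### 4.1 Cluster group Lasso

**Theorem 4.1.** *Assume the conditions of Theorem 2.1. Let $d\ge1$ and $n\ge c_0(\kappa^*dm\log p+t)$. With probability at least $1-4e^{-t}$, the following holds for every $\mathcal A\subseteq\hat{\mathcal G}$ with $d_{\mathcal A}:=\sum_{C\in\mathcal A}|C|\le d$ and every $\beta$. If*
$$\sum_{C\notin\mathcal A}\sqrt{|C|}\,\|\mathbf X\beta_C\|_2\le3\sum_{C\in\mathcal A}\sqrt{|C|}\,\|\mathbf X\beta_C\|_2,$$
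*then*
$$\Big(\sum_{C\in\mathcal A}\sqrt{|C|}\,\|\mathbf X\beta_C\|_2\Big)^2\le6\kappa^*d_{\mathcal A}\|\mathbf X\beta\|_2^2.$$
*That is, the group compatibility constant of $\hat{\mathcal G}$ is at least $1/(6\kappa^*)$.*

The proof is in Section 6.5. Because $\hat{\mathcal G}$ depends only on $\mathbf X$, fixed-design oracle inequalities for the group Lasso, such as Proposition 4.1 of BRGZ, apply to $\hat\beta_{\rm CGL}$ with this constant. Their sparsity term is $|A(\hat{\mathcal G})|$, and $A(\hat{\mathcal G})\subseteq A(\mathcal G)$ for every admissible $\mathcal G$.

### 4.2 Bounds with polynomial constants

For $j\in S_0$, let $\varsigma_j^2$ be the conditional variance of the $j$th covariable given the other *active* covariables.

**Theorem 4.2.** *Let $\mathcal G$ be admissible with $|A(\mathcal G)|\le d$, and use choice (A) or (B). Suppose that*
$$n\ge c_0\,\kappa^{41}m^{24}(dm\log p+t).\tag{12}$$
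*With probability at least $1-5e^{-t}$,*
$$\|\hat\beta-\beta^0\|_\Sigma^2\le r^2=O\Big(B^4\kappa\,\frac{\sigma^2d\,(m+\log p+t)}n\Big)$$
*and*
$$\{j\in S_0:\ |\beta_j^0|\,\varsigma_j>2B\sqrt{\kappa m}\;r\}\ \subseteq\ \hat S\ \subseteq\ A(\mathcal G).$$
*Under choice (A), the last inclusion holds for all admissible partitions simultaneously.*

The proof is in Section 6.6.

### 4.3 A comparison

Least squares on the known set $S_0$ estimates $\beta_j^0$ with standard error about $\sigma/(\varsigma_j\sqrt n)$. The beta-min condition in Theorem 4.2 is on this scale, up to a factor $\mathrm{poly}(m,\kappa)\sqrt{d(\log p+t)}$. Collinearity with inactive variables of the same cluster does not affect it.

Suppose that $\kappa$ and $L$ are bounded, that $m$ and $t$ are $O(\log p)$, and that (12) holds. Choice (B) then gives the rate $\sigma^2d\log(p)/n$. For $d\le\sqrt p$ this is minimax optimal, because the class contains all $d$-sparse vectors with $\Sigma=I$ (Verzelen, 2012). A group Lasso which is told clusters of equal size $m$ can gain a further factor $m$.

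The compatibility bound of BRGZ requires correlations between clusters to shrink as the number of active clusters grows. Theorem 4.1 allows them to stay constant, and it applies to the partition actually computed. The two sets of assumptions are not nested: admissibility concerns all clusters, while the conditions of BRGZ concern only pairs which involve an active one.

## 5 Conclusions

If near linear dependences can be enclosed in small clusters, then well-posed clusters can be found in polynomial time from a sample logarithmic in $p$. They can be taken finer than every admissible clustering. Prediction and screening are possible with losses polynomial in $m$ and $\kappa$.

Some questions remain. The best exponent in (7) lies between orders $\log m$ and $\log^2m$, and we have not determined it. We do not know whether the global eigenvalue condition (2) can be replaced by a restricted one. The powers in (6) and (12) are large and have not been optimized, and the semidefinite programs are expensive. The results establish what is possible in polynomial time, and we make no claim about numerical performance.

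## 6 Proofs

### 6.1 Preliminary lemmas

We use the Schur product theorem without comment: $A\preceq A'$ and $M\succeq0$ imply $A\circ M\preceq A'\circ M$.

Fix an admissible $\mathcal G$ and $\theta\ge0$, and put
$$D=\Sigma_{\mathcal G}+\theta I,\qquad R_0=R(D).$$
Both matrices are block diagonal, and $D\preceq\kappa(\Sigma+\theta I)$. For symmetric $E$, let $\|E\|_{G,G'}$ be the maximum of $u^TEv$ over $u$ supported in $G$ and $v$ supported in $G'$ with $\|u\|_D,\|v\|_D\le1$. Let $\|E\|_{\mathcal G}=\max_{G,G'\in\mathcal G}\|E\|_{G,G'}$, where $G=G'$ is allowed.

**Lemma 6.1.**

(a) *$\|f\circ v\|_D\le\|f\|_{R_0}\|v\|_D$ for all $f,v$.*

(b) *$\|1_A\|_{R_0}^2=|A|$ for every union $A$ of clusters. Moreover $J_{\mathcal G}\preceq mR_0^{-1}$ and $D/m\preceq D\circ R_0^{-1}\preceq mD$.*

(c) *If $\Psi\succeq D/a$ and $\Psi_{\mathcal G}\preceq bD$, then $R_0/(ab)\preceq R(\Psi)\preceq abR_0$.*

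(d) *If $M\succeq0$ has unit diagonal and $D\circ M\preceq cD$, then $D\circ M\succeq D/(cm)$.*

*Proof.* (a) With $F=\operatorname{diag}(f)$,
$$\|f\|_{R_0}^2=\operatorname{tr}(FDFD^{-1})=\|D^{1/2}FD^{-1/2}\|_F^2.$$
The Frobenius norm dominates the spectral norm.

(b) The row sums of $R_0$ are the diagonal entries of $DD^{-1}$. Hence $R_01_G=1_G$ for each cluster $G$. This gives the first claim and
$$R_0^{-1}\succeq\sum_G1_G1_G^T/|G|\succeq J_{\mathcal G}/m,$$
so $D\circ R_0^{-1}\succeq D/m$. Each block of $R_0^{-1}$ is a sum of at most $m$ matrices $ff^T$ with $\|f\|_{R_0}=1$. By (a), each satisfies $D\circ ff^T\preceq D$. This gives the upper bound block by block.

(c) Since $\Psi^{-1}\preceq aD^{-1}$,
$$R(\Psi)\preceq a\,\Psi\circ D^{-1}=a\,\Psi_{\mathcal G}\circ D^{-1}\preceq abR_0.$$
Since $(\Psi^{-1})_{\mathcal G}\succeq(\Psi_{\mathcal G})^{-1}\succeq D^{-1}/b$,
$$R(\Psi)\succeq a^{-1}D\circ\Psi^{-1}=a^{-1}D\circ(\Psi^{-1})_{\mathcal G}\succeq R_0/(ab).$$

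(d) Work in one block. Write $M=\sum_kg_kg_k^T$ and $T_k=D^{1/2}\operatorname{diag}(g_k)D^{-1/2}$. The assumptions say that $\sum T_k^2=I$ and $\sum T_k^TT_k\preceq cI$. The matrix $\sum T_kT_k^T$ has trace at most $cm$, hence spectral norm at most $cm$. For a unit vector $x$,
$$1=\sum_k\langle T_k^Tx,T_kx\rangle\le\sqrt{cm}\,\Big(\sum_k\|T_kx\|_2^2\Big)^{1/2}.$$
Thus $\sum T_k^TT_k\succeq I/(cm)$, which is the claim. $\square$

**Lemma 6.2.** *Let $E$ be symmetric.*

(a) *With the norm defined in (5), $\|E\|_{\mathcal G}/m\le\|E\|_{R_0,D}\le m\|E\|_{\mathcal G}$.*

(b) *If $0\preceq M\preceq\alpha R_0^{-1}$ and $D\circ M\preceq cD$, then $\pm E\circ M\circ M\preceq\alpha cm^2\|E\|_{\mathcal G}\,D$.*

*Proof.* (a) For $Z=fv^T$ and $Z'=gu^T$, the sum in (5) equals
$$(f\circ u)^TE\,(g\circ v).\tag{13}$$
For the lower bound take $f=1_G/\sqrt m$ and $g=1_{G'}/\sqrt m$, with $u,v$ attaining $\|E\|_{G,G'}$.

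For the upper bound, let $z_{GG'}$ be the Frobenius norm of the $(G,G')$ block of $R_0^{1/2}ZD^{1/2}$, and define $z'_{G'G}$ likewise. The block has rank at most $m$. Its singular value decomposition gives
$$Z_{GG'}=\sum_kf_kv_k^T,\qquad\sum_k\|f_k\|_{R_0}\|v_k\|_D\le\sqrt m\,z_{GG'}.$$
Decompose $Z'_{G'G}$ in the same way. By (13) and Lemma 6.1(a), the indices $(i,j)\in G\times G'$ contribute at most $m\|E\|_{\mathcal G}\,z_{GG'}z'_{G'G}$ to (5). Sum over $G,G'$ and apply the Cauchy–Schwarz inequality.

(b) Let $P=R_0^{1/2}MR_0^{1/2}$, so that $0\preceq P\preceq\alpha I$. As above,
$$M_{GG'}=\sum_kf_kg_k^T,\qquad\sum_k\|f_k\|_{R_0}\|g_k\|_{R_0}\le\sqrt m\,\|P_{GG'}\|_F.$$
By Lemma 6.1(a), entrywise multiplication by $M$ increases $\|\cdot\|_{G,G'}$ by at most this factor. Therefore
$$\|E\circ M\circ M\|_{G,G'}\le m\|P_{GG'}\|_F^2\|E\|_{\mathcal G}.$$
Furthermore,
$$\sum_{G'}\|P_{GG'}\|_F^2=\operatorname{tr}(P^2)_{GG}\le\alpha\operatorname{tr}P_{GG}=\alpha\operatorname{tr}\big(D_{GG}^{-1}(D\circ M)_{GG}\big)\le\alpha cm.$$
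The symmetric array $\|E\circ M\circ M\|_{G,G'}$ thus has row sums, and hence spectral norm, at most $\alpha cm^2\|E\|_{\mathcal G}$. The claim follows because $\|v\|_D^2=\sum_G\|v_G\|_D^2$. $\square$

Let $\mathcal T(k,\epsilon)$ be the event that $|v^T(\hat\Sigma-\Sigma)v|\le\epsilon\|v\|_\Sigma^2$ for all $v$ with at most $k$ nonzero entries. For a partition $\mathcal C$, put $N_{\mathcal C}(v)=\sum_{C\in\mathcal C}\|v_C\|_\Sigma$.

**Lemma 6.3.**

(a) *If $0<\epsilon\le1$ and $n\ge54(k\log p+t)/\epsilon^2$, then $\mathcal T(k,\epsilon)$ has probability at least $1-2e^{-t}$.*

(b) *Let $\ell\ge2$ be an integer. On $\mathcal T(\ell m,1/2)$, for every partition $\mathcal C$ with clusters of size at most $m$ and every $v$,*
$$\|\mathbf Xv\|_2^2/n\ge\|v\|_\Sigma^2/2-N_{\mathcal C}(v)^2/(\ell-1).$$

*Proof.* (a) We may assume $k\le p$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+\sqrt{2u}$ of $\sqrt n$ with probability at least $1-2e^{-u}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to each whitened set of $k$ columns with $u=k\log p+t$, and take a union bound. The assumption gives $(\sqrt k+\sqrt{2u})/\sqrt n\le\epsilon/3$, which suffices.

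(b) This is Maurey's sampling argument, as in Oliveira (2016). Let $v\ne0$ and $N=N_{\mathcal C}(v)$. Let $\xi$ equal $Nv_C/\|v_C\|_\Sigma$ with probability $\|v_C\|_\Sigma/N$, and let $\bar\xi$ be the mean of $\ell$ independent copies. Then $\mathbb E\xi=v$, and $\bar\xi$ has at most $\ell m$ nonzero entries. With $U=\hat\Sigma-\Sigma/2$,
$$0\le\mathbb E\,\bar\xi^TU\bar\xi=(1-1/\ell)\,v^TUv+\mathbb E\,\xi^TU\xi/\ell\le(1-1/\ell)\,v^TUv+N^2/\ell.\qquad\square$$

### 6.2 Proof of Proposition 2.1

We work on $\mathcal T(2m,\delta)$. By (3), (6) and Lemma 6.3(a), this event has probability at least $1-2e^{-t}$. It does not depend on $\mathcal G$, so what follows holds for all admissible partitions at once.

Put $\Delta=\hat\Sigma-\Sigma$. If $u,v$ are each supported in one cluster and $\|u\|_D,\|v\|_D\le1$, polarization gives
$$4|u^T\Delta v|\le\delta\big(\|u+v\|_\Sigma^2+\|u-v\|_\Sigma^2\big)\le4\delta.$$
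Hence, for every $\theta\ge0$,
$$\|\Delta\|_{\mathcal G}\le\delta,\qquad(1-\delta)D\preceq S_{\mathcal G}\preceq(1+\delta)D.\tag{14}$$

Call $H$ *good at level $\theta$* if $R_0/h\preceq H\preceq hR_0$. The next lemma shows that errors do not accumulate from one level to the next.

**Lemma 6.4.** *Let $H$ be good at level $\theta$, and put $\eta=1/(32\kappa^3m^2)$.*

(a) *$D\preceq\Gamma\preceq B_0D$.*

(b) *$J_{\mathcal G}\in\mathcal M(\theta,H)$, and every $E$ allowed in (M3) satisfies $\|E\|_{\mathcal G}\le1/2$.*

(c) *Every $M\in\mathcal M(\theta,H)$ satisfies*
$$D/(4\kappa m)\preceq D\circ M\preceq4\kappa D,\qquad\pm\Delta\circ M\circ M\preceq\eta D.$$

(d) *For such $M$, the matrix $R(S\circ M\circ M)$ is good at every level $\theta'$ for which $D'=\Sigma_{\mathcal G}+\theta'I$ satisfies $D'\preceq D\preceq2D'$.*

*Proof.* (a) The matrix $S\circ H^{-1}$ is within a factor $h$ of $S\circ R_0^{-1}=S_{\mathcal G}\circ R_0^{-1}$. By (14) and Lemma 6.1(b), the latter lies between $D/(2m)$ and $2mD$. Multiply by $2mh$.

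(b) By (a), the ratio $\|H^{1/2}Z\Gamma^{1/2}\|_F^2/\|R_0^{1/2}ZD^{1/2}\|_F^2$ lies in $[1/h,hB_0]$. Lemma 6.2(a) then gives
$$\frac{\|E\|_{\mathcal G}}{4m^3h^3}\le\|E\|_{H,\Gamma}\le mh\,\|E\|_{\mathcal G}.$$
The left inequality proves the second claim.

The matrix $J_{\mathcal G}$ satisfies (M1), and $J_{\mathcal G}\preceq mR_0^{-1}\preceq mhH^{-1}$ gives (M2). For (M3) take $E=-\Delta$. Then $\|E\|_{H,\Gamma}\le mh\delta=(2mh)^{-3}/2$, and
$$S\circ J_{\mathcal G}\preceq(1+\delta)D\preceq(1+\delta)\kappa(\Sigma+\theta I)=(1+\delta)\kappa(S+E).$$

(c) Take block diagonal parts in (M3). By (14) and (b),
$$(1-\delta)D\circ M\preceq S_{\mathcal G}\circ M\preceq2\kappa(3/2+\delta)D.$$
Since $\delta\le1/6$, this gives $D\circ M\preceq4\kappa D$. The lower bound is Lemma 6.1(d). By (M2), $M\preceq2mh^2R_0^{-1}$. Lemma 6.2(b) now gives
$$\pm\Delta\circ M\circ M\preceq8\kappa m^3h^2\delta\,D=\frac{\kappa}{2mh^2}D\preceq\eta D.$$

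(d) Let $\Psi=S\circ M\circ M$. Applying (c) twice,
$$\Psi\succeq\kappa^{-1}D\circ M\circ M-\eta D\succeq\eta D\succeq\eta D',$$
$$\Psi_{\mathcal G}\preceq2D\circ M\circ M\preceq32\kappa^2D\preceq64\kappa^2D'.$$
Since $64\kappa^2/\eta=h$, Lemma 6.1(c) at level $\theta'$ completes the proof. $\square$

At the start of Algorithm 1, $\theta\ge\operatorname{tr}\Sigma$, so $D/2\preceq\theta I\preceq D$. By Lemma 6.1(c), $H=R(\theta I)=I$ is good.

Halving $\theta$ meets the condition of Lemma 6.4(d). So does the jump to $\theta'=0$: if $\lambda_{\min}(\Gamma)\ge2B_0\theta$, then $D\succeq2\theta I$ by Lemma 6.4(a), and hence $D\preceq2\Sigma_{\mathcal G}$. Thus $H$ is good in every round, and every program is feasible.

Since $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(\Sigma)$, the jump occurs at the latest when $2B_0\theta\le\lambda_{\min}(\Sigma)$. This bounds the number of rounds. The three assertions follow from Lemma 6.4 at $\theta=0$. $\square$

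### 6.3 Proof of Theorem 2.1

Let $V=V_1\oplus\dots\oplus V_k$ carry a norm. A vector $f\in\mathbb R^k$ acts on $v=\sum_av_a$ by $f\cdot v=\sum_af_av_a$. One could isolate a component by suppressing the others one at a time, but the cost would be exponential in $k$. The following lemma does much better.

**Lemma 6.5.** *Let $K\ge1$. Suppose that for each ordered pair $a\ne b$ there is an $f\in[0,1]^k$ with $f_a=1$ and $f_b\le1/8$, such that $f$ and $1-f$ both act with operator norm at most $K$. Then, with $\nu=\lceil4\log_22k\rceil$,*
$$\max_a\|v_a\|\le2\,(2K^2)^{\nu\log_2k}\,\|v\|\qquad\text{for all }v\in V.$$

*Proof.* Assume $k\ge2$ and $v\ne0$. Put
$$W(v)=\max_a\|v_a\|^{1/\nu},\qquad T(v)=\sum_a\|v_a\|^{1/\nu}.$$
Let $v_a$ and $v_b$ be the components of largest and second largest norm. Call $v$ *dominated* if $\|v_b\|\le\|v_a\|/(2k)$. In that case the triangle inequality gives $\|v\|\ge W(v)^\nu/2$.

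Suppose that $v$ is not dominated. Then
$$\|v_b\|^{1/\nu}\ge(2k)^{-1/\nu}W(v)\ge2^{-1/4}W(v).$$
Take $f$ for the pair $(a,b)$, and form $v'=f^\nu\cdot v$ and $v''=(1-f)^\nu\cdot v$, with entrywise powers. Both have norm at most $K^\nu\|v\|$, and
$$T(v')+T(v'')=T(v),\qquad W(v')=W(v),\qquad W(v'')\ge\tfrac78\,2^{-1/4}W(v)\ge2^{-1/2}W(v).$$
Replace $v$ by whichever of $v',v''$ has the smaller value of $T$. Repeat while the current vector is not dominated.

After $i$ steps, the current vector $v^{(i)}$ satisfies
$$2^{-i/2}W(v)\le W(v^{(i)})\le T(v^{(i)})\le2^{-i}kW(v).$$
Hence $i\le2\log_2k$. The process therefore ends at a dominated vector $v^*$ with
$$W(v^*)\ge W(v)/k,\qquad\|v^*\|\le K^{2\nu\log_2k}\|v\|.$$
It follows that
$$\max_a\|v_a\|=W(v)^\nu\le2k^\nu\|v^*\|\le2(2K^2)^{\nu\log_2k}\|v\|.\qquad\square$$

We again work on $\mathcal T(2m,\delta)$. Let $\mathcal G$ be any admissible partition.

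**Refinement.** We show by induction that $\mathcal C$ is finer than $\mathcal G$, following the pattern of Theorem 2.1 in BRGZ. This holds for singletons. If it holds for $\mathcal C$, then $J_{\mathcal G}\in\hat{\mathcal M}(\mathcal C)$, so the programs in step 2 are feasible. A pair $C,C'$ is merged only if the minimum of $M(C,C')$ is positive. Then $J_{\mathcal G}(C,C')=1$, so $C$ and $C'$ lie in the same cluster of $\mathcal G$.

**Well-posedness.** Let $C\ne C'$ be clusters of $\hat{\mathcal G}$. There is an $M\in\hat{\mathcal M}(\hat{\mathcal G})$ with $M(C,C')\le1/8$. Let $f$ be a column of $M$ with index in $C$. Then $f\in[0,1]^p$ is constant on each cluster of $\hat{\mathcal G}$, equals $1$ on $C$, and is at most $1/8$ on $C'$.

Since $M\succeq0$ has unit diagonal, $ff^T\preceq M$. By Proposition 2.1, for $v$ supported in one cluster $G\in\mathcal G$,
$$\|f\circ v\|_\Sigma^2\le v^T(\Sigma_{\mathcal G}\circ M)v\le4\kappa\|v\|_\Sigma^2.$$
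Hence $\|(1-f)\circ v\|_\Sigma\le3\sqrt\kappa\,\|v\|_\Sigma$.

Apply Lemma 6.5 to $V=\mathbb R^G$, decomposed according to the $k\le m$ clusters of $\hat{\mathcal G}$ inside $G$. We have $K=3\sqrt\kappa$ and $\nu\le5\log_22m$. For every $v\in\mathbb R^p$ we obtain
$$\sum_{C\subseteq G}\|v_C\|_\Sigma^2\le4m\,(18\kappa)^{10\log_2(2m)\log_2m}\,\|v_G\|_\Sigma^2.$$
Sum over $G$ and use $\Sigma_{\mathcal G}\preceq\kappa\Sigma$. Since $4m\kappa\le(18\kappa)^{10\log_22m}$, this proves (7).

**Running time.** Algorithm 2 solves at most $p^3$ programs, and Proposition 2.1 bounds the number in Algorithm 1. By scaling we may assume $\operatorname{tr}\hat\Sigma=1$. Below, "polynomial" means polynomial in $p$, $\kappa$ and $\operatorname{cond}\Sigma$. The eigenvalues of $\Sigma+\theta I$, $D$, $H$ and $\Gamma$, and their reciprocals, are polynomially bounded.

Parametrize a program by $E$ and the values $M(C,C')$ for $C\ne C'$, taking $\mathcal C$ to be the singletons in Algorithm 1. The feasible set has polynomial diameter, because $0\le M_{jk}\le1$ and $\|E\|_{\mathcal G}\le1/2$.

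The proof of Lemma 6.4(b) shows that $(J_{\mathcal G},-\Delta)$ satisfies (M2) and (M3) with inverse polynomial margins. The matrix with $M(C,C')=1/2$ for all $C\ne C'$ satisfies (M1) with a constant margin in this parametrization. A small step from $J_{\mathcal G}$ towards that matrix reaches the centre of a feasible ball of inverse polynomial radius.

Eigenvalue computations provide a separation oracle. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point, optimal up to $1/8$, in a number of operations polynomial in $p$ and $\log(\kappa\operatorname{cond}\Sigma)$. $\square$

### 6.4 Proof of Proposition 2.2

Let $k=\log_22m$ and index the variables by $\{0,1\}^k$. Let $\Sigma=T^{\otimes k}$, where $T$ is the $2\times2$ correlation matrix with off-diagonal entry $1-1/\kappa$. Then $\lambda_{\min}(T)=1/\kappa$.

Split the variables according to the $i$th bit. Both clusters have size $m$. The matrix $\Sigma_{\mathcal G}$ is obtained by replacing the $i$th factor $T$ by $I\preceq\kappa T$, so this partition is admissible.

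The only partition finer than all $k$ of these consists of singletons. Its constant is $1/\lambda_{\min}(\Sigma)=\kappa^k$. Larger values of $p$ are obtained by adding independent variables. $\square$

### 6.5 Proof of Theorem 4.1

Let $\ell=\lceil192\kappa^*d\rceil+1$ and work on $\mathcal T(2m,\delta)\cap\mathcal T(\ell m,1/2)$. Put
$$x=\sum_{C\in\mathcal A}\sqrt{|C|}\,\|\mathbf X\beta_C\|_2/\sqrt n.$$
The Cauchy–Schwarz inequality and (7) give $x^2\le\frac32d_{\mathcal A}\kappa^*\|\beta\|_\Sigma^2$. The cone condition gives $N_{\hat{\mathcal G}}(\beta)\le4\sqrt2\,x$, so
$$N_{\hat{\mathcal G}}(\beta)^2\le48d\kappa^*\|\beta\|_\Sigma^2.$$
By Lemma 6.3(b), $\|\mathbf X\beta\|_2^2/n\ge\|\beta\|_\Sigma^2/4$. Therefore $x^2\le6\kappa^*d_{\mathcal A}\|\mathbf X\beta\|_2^2/n$. $\square$

### 6.6 Proof of Theorem 4.2

Here $\theta=0$, $D=\Sigma_{\mathcal G}$, $N=N_{\mathcal G}$ and $A=A(\mathcal G)$. Let $\ell=\lceil576B^4\kappa d\rceil+1$. Since $B\le B_0$, condition (12) implies that $\mathcal T(2m,\delta)\cap\mathcal T(\ell m,1/2)$ has probability at least $1-4e^{-t}$.

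By Gaussian concentration and a union bound, with probability at least $1-e^{-t}$ the projection of $\varepsilon$ onto the columns of each $G\in\mathcal G$ has norm at most $\sqrt n\lambda_0$. On the intersection of these events,
$$|\varepsilon^T\mathbf Xv|/n\le\lambda_0\sum_G\|\mathbf Xv_G\|_2/\sqrt n\le\tfrac54\lambda_0N(v)\qquad\text{for all }v.\tag{15}$$

**Verification of (8).** For choice (A) this is Proposition 2.1. For choice (B), the pair $(J_{\mathcal G},-\Delta)$ satisfies the extra constraint with margin $(1/2-\delta)D$.

For any feasible pair, taking block diagonal parts gives
$$(1+\delta)D\circ M\succeq(1/2-\delta)D/(2L).$$
Together with Lemma 6.4(c), this yields $D\circ M\succeq cD$ for $c=\max\{1/(5L),1/(4\kappa m)\}$. Since $\eta\le c^2/(2\kappa)$,
$$\frac D{50\kappa L^2}\preceq\Big(\frac{c^2}\kappa-\eta\Big)D\preceq\hat\Sigma\circ M\circ M\preceq(16\kappa^2L+\eta)D\preceq17\kappa^2L\,D.$$
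This is (8).

**Comparison of norms.** By (8) and Lemma 6.1(c), $R_0/B\preceq Q\preceq BR_0$. In particular $\|1_A\|_Q^2\le Bd$. Applying Lemma 6.1(a) in each cluster,
$$N(f\circ u)\le\|f\|_{R_0}\|u\|_D\le\sqrt B\,\|f\|_Q\|u\|_\Gamma.$$
The singular value decomposition in (9), and the choice $Z=fu^T$, give respectively
$$N(v)\le\sqrt B\,\Omega(v),\qquad\Omega(f\circ u)\le\|f\|_Q\|u\|_\Gamma.\tag{16}$$

We prove by induction that $\Omega(\beta^0-b)\le\rho$ whenever step 2 of Algorithm 3 is entered.

**Initial radius.** Let $z=\|\mathbf X\beta^0\|_2/\sqrt n$. Then $\|\beta^0\|_D\le\sqrt{2\kappa}\,z$ and $N(\beta^0)\le\sqrt{2\kappa d}\,z$. From $nz^2=(\mathbf Y-\varepsilon)^T\mathbf X\beta^0$ and (15),
$$z\le\|\mathbf Y\|_2/\sqrt n+\tfrac54\sqrt{2\kappa d}\,\lambda_0.$$
By (16), $\Omega(\beta^0)=\Omega(1_A\circ\beta^0)\le B\sqrt{2\kappa d}\,z$. This is at most the initial $\rho$.

**Fitting step.** Let $e=\tilde\beta-\beta^0$. Then $\Omega(e)\le2\rho$, so $N(e)\le2\sqrt B\rho$. Since $\beta^0$ is feasible, (15) gives
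$$\|\mathbf Xe\|_2^2/n\le2\varepsilon^T\mathbf Xe/n\le5\sqrt B\lambda_0\rho.$$
By Lemma 6.3(b) and (10),
$$\|e\|_\Sigma^2\le10\sqrt B\lambda_0\rho+\frac{8B\rho^2}{\ell-1}\le\frac{\rho(\rho+\rho_*)}{72B^3\kappa d}.\tag{17}$$
If $\rho<\rho_*$, the right side is at most $r^2$, which is the prediction bound.

**Thresholding step.** Suppose that $\rho\ge\rho_*$. Since $1_A$ is feasible in step 3,
$$\|(1-f)\circ\tilde\beta\|_\Gamma\le\|e_{A^c}\|_\Gamma\le\sqrt B\|e\|_D.$$
The new error $e'=f\circ\tilde\beta-\beta^0=e-(1-f)\circ\tilde\beta$ thus satisfies $\|e'\|_D\le2\sqrt B\|e\|_D$. Also $e'=1_A\circ e'+f\circ e_{A^c}$. By (16) and (17),
$$\Omega(e')\le B\sqrt d\,\big(\|e'\|_D+\|e\|_D\big)\le3B^{3/2}\sqrt{\kappa d}\,\|e\|_\Sigma\le\rho/2.$$
This completes the induction.

**Screening.** Now let $e=\hat\beta-\beta^0$, so that $\|e\|_D\le\sqrt\kappa\,r$. If $j$ lies in a cluster $G$ disjoint from $S_0$, then $f=1_G$ is feasible in (11), and
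$$\|f\circ\hat\beta\|_\Gamma=\|e_G\|_\Gamma\le\sqrt{B\kappa}\,r.$$
Hence $j\notin\hat S$. This argument uses only admissibility, (8) and $\|e\|_\Sigma\le r$. Under choice (A) it therefore applies to every admissible partition.

Finally, let $j\in S_0$ lie in the cluster $G$, and let $f$ be feasible in (11). The vector $(f\circ\beta^0)_G$ is supported in $S_0$ and has $j$th entry $\beta_j^0$. Its $\Sigma$-norm is thus at least $|\beta_j^0|\varsigma_j$. Since $\|f\|_{R_0}\le B\sqrt m$, Lemma 6.1(a) gives
$$\|f\circ\hat\beta\|_\Gamma\ge\|f\circ\beta^0\|_D-\|f\circ e\|_D\ge|\beta_j^0|\varsigma_j-B\sqrt{\kappa m}\,r.$$
If $|\beta_j^0|\varsigma_j>2B\sqrt{\kappa m}\,r$, this exceeds $\sqrt{B\kappa}\,r$, and so $j\in\hat S$. $\square$
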